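\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp Radii of Convergence of Successive Projection\\ for Nonlinear Equations/Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive projection (SP) solves a system of $m$ nonlinear equations/inequalities by projecting onto one constraint at a time. Zeng and Ye proved that its cyclic, mean and randomly permuted variants converge linearly from some neighborhood of a nondegenerate solution. We determine the size of this neighborhood. Let $1/R$ be a Lipschitz constant of the normalized gradients, and let $h$ and $\kappa$ be the Hoffman constant and the condition number of the normalized Jacobian. The worst-case radius of convergence is of order $Rh/m$ for cyclic projection and $R/\kappa$ for mean projection. For ill-conditioned systems we also find the exact constants: for even $m$, the two radii are asymptotic to $4Rh/(m+2)$ and $R/\kappa$. Earlier arguments certify a radius of order $Rh^2/m^2$ for cyclic projection. We further prove that drawing a new permutation in every cycle removes the dependence on $m$. Randomly permuted projection converges with high probability from a distance of order $R/\kappa$, which is optimal. Systems of circle equations in the plane give the matching upper bounds.
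\end{abstract}

\section{Introduction}

Large systems of nonlinear equations and inequalities arise in source localization, graph realization and phase retrieval. In these problems a single constraint is simple, and the nearest point satisfying it is often available in closed form. This makes successive projection (SP) an attractive solver. The constraint sets are nonconvex, however, so SP needs a good initial guess, and its user must know how good the guess has to be.

For Newton's method the answer is classical: the optimal radius of convergence is known exactly in terms of the inverse Jacobian at the solution and a Lipschitz constant \cite{TW}. This paper answers the same question for SP. The answer depends strongly on the order in which the constraints are visited.

\subsection{Prior Work}

Our starting point is the main theorem of Zeng and Ye \cite[Theorem 4.1]{ZY}. It states that if the Jacobian of a system of equations has full column rank at a solution, then cyclic, randomly permuted and mean projections converge linearly from a ball of some radius $\delta>0$. The proof linearizes a whole cycle and gives no value for $\delta$. If $\gamma$ is the norm of the linearized cycle, adding up the Taylor remainders of the $m$ projections in that proof gives a radius of order $R(1-\gamma)/m$.

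There is a broad local theory for less smooth sets. Two sets are treated in \cite{LM,LLM,DIL,NR}, mean projection in \cite{LLM}, and cyclic projection onto several sets in \cite{LTT,DP}. The quantitative analyses of Luke, Thao and Tam \cite{LTT} and of Dao and Phan \cite{DP} are the closest to ours. They allow each projection to expand distances by a fixed factor, which in our setting is $1+O(\delta/R)$. Balancing $m$ such factors against a gain of order $h^2/m$ per cycle certifies a radius of order $Rh^2/m^2$. For phase retrieval, Tan and Vershynin \cite{TV} obtained an explicit basin for independent sampling by a stopping-time and supermartingale argument, which we also use. We know of no earlier matching upper and lower bounds on the radius of convergence of SP.

The effect of the order on the \emph{rate} is much better understood. For linear systems, see \cite{SV} for independent sampling, \cite{YD} for the cyclic order and \cite{OZ} for random permutations. Randomly permuted coordinate descent is studied in \cite{RPCD}. In convex optimization, sampling without replacement has been analyzed through algorithmic stability \cite{SKM,ASSK}. From Liu \cite{Liu} and Chen and Zhang \cite{CZ} we borrow the comparison of two runs whose permutations differ by one transposition. Their updates are nonexpansive, whereas ours are not.

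\subsection{Summary of Contributions}

We add one assumption to those of \cite{ZY}, namely that the gradients are Lipschitz continuous. Some assumption of this kind is needed to give the radius a scale.
\begin{itemize}
\item Cyclic projection converges from a distance of order $R\sqrt{(1-\gamma)/m}$, which is always at least of order $Rh/m$. In units of $R$, these are the square roots of the two radii above.
\item As $h\to0$, the worst-case radius of cyclic projection is $(1+o(1))\,4Rh/(m+2)$ for every even $m$. The worst-case radius of mean projection lies between $R/(\kappa+C)$ and $R/\kappa$.
\item Randomly permuted projection, started at distance $\rho$, converges linearly with probability at least $1-C\kappa^2\rho^2/R^2$. Its radius is therefore optimal up to an absolute constant. On some systems it exceeds the radius of cyclic projection by a factor of order $m$.
\item Random and normalized greedy projections also have radii of optimal order.
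\end{itemize}
All convergence results allow any mixture of equations and inequalities.

\subsection{Paper Organization and Notations}

Sections \ref{S:problem} and \ref{S:methods} describe the problem and the methods. Section \ref{S:main} states the results, Section \ref{S:proofs} proves convergence, and Section \ref{S:circle} constructs the extremal systems.

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which do not depend on the dimension or on the number of constraints.

\section{Problem Formulation}\label{S:problem}

Let $f_1,\dots,f_m:\mathbb{R}^n\to\mathbb{R}$ be continuous, with $m\ge2$. Each constraint is an equation or an inequality:
\[
\cS_i=\{x\mid f_i(x)=0\}\qquad\text{or}\qquad \cS_i=\{x\mid f_i(x)\le0\}.
\]
Let $x^*$ satisfy $f_i(x^*)=0$ for all $i$. Throughout, we assume that each $f_i$ is differentiable on the open ball of radius $R$ around $x^*$, that $\nabla f_i(x^*)\ne0$, and that on this ball
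\begin{equation}\label{lip}
\|\nabla f_i(x)-\nabla f_i(y)\|\le\frac{\|\nabla f_i(x^*)\|}{R}\,\|x-y\|.
\end{equation}
For circle equations $\|x-c_i\|^2=r_i^2$, one can take $R=\min_i r_i$.

Put $u_i=\nabla f_i(x^*)/\|\nabla f_i(x^*)\|$. The linearized residual is $a_i(v)=|\ip{u_i}{v}|$ for an equation and $a_i(v)=\ip{u_i}{v}_+$ for an inequality. It is convex and $1$-Lipschitz. Define
\begin{equation}\label{hk}
h=\min_{\|v\|=1}\max_i a_i(v),\qquad
\frac1{\kappa^2}=\min_{\|v\|=1}\frac1m\sum_{i=1}^m a_i(v)^2 .
\end{equation}
We assume $h>0$, so that $0<1/\kappa\le h\le1$. For equations this is the hypothesis of \cite{ZY} that $U=[u_1,\dots,u_m]$ has rank $n$. In that case $h$ and $\kappa$ are the constants denoted there by $h_\infty(U^\top)$ and $\kappa(U)$.

\section{Successive Projection Methods}\label{S:methods}

Let $\Pi_i(x)$ be a nearest point to $x$ in $\cS_i$, and let $d_i(x)=\|x-\Pi_i(x)\|$. The nearest point is unique wherever our proofs use it (Lemma \ref{L:one}). We consider five of the methods in \cite{ZY}. The first four have the form $x^{k+1}=\Pi_{i_k}(x^k)$, and a \emph{cycle} consists of $m$ steps.
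\begin{itemize}
\item Cyclic Projection (CP): each cycle uses the order $1,\dots,m$.
\item Randomly Permuted Projection (RPP): each cycle uses an independent, uniformly random permutation.
\item Random Projection (RP): the indices $i_k$ are independent and uniform.
\item Normalized Greedy Projection (NGP): $i_k$ maximizes $|f_i(x^k)|/\|\nabla f_i(x^*)\|$, with $f_i(x^k)_+$ in the numerator for an inequality.
\item Mean Projection (MP): $x^{k+1}=\frac1m\sum_i\Pi_i(x^k)$.
\end{itemize}
Let $P_i$ be the projection onto the hyperplane or half-space $\{v\mid a_i(v)=0\}$, and put
\[
\gamma=\max_{\|v\|=1}\|P_m\cdots P_1v\|.
\]
For equations, $\gamma$ is the asymptotic rate of CP given in \cite{ZY}.

\section{Main Results}\label{S:main}

In this section $\rho=\|x^0-x^*\|$.

\begin{thm}[Radius of Convergence of CP]\label{T:CP}\
\begin{enumerate}
\item[(a)] If $\rho\le\frac{R}{50}\sqrt{(1-\gamma^2)/m}$, then CP converges linearly to $x^*$, and
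\[
\|x^{qm}-x^*\|^2\le\Big(1-\frac{1-\gamma^2}{5}\Big)^q\rho^2\qquad(q\ge0).
\]
Moreover $1-\gamma^2\ge h^2/m$, so $\rho\le Rh/(50m)$ suffices. The same holds for every sequence of permutations if $\gamma$ is replaced by its maximum over all orders.
\item[(b)] For every $\epsilon\in(0,1)$ there is $h_0>0$, depending only on $\epsilon$, such that CP converges linearly to $x^*$ whenever $h\le h_0$ and
\[
\rho\le(1-\epsilon)\,\frac{4Rh}{m+2}.
\]
\end{enumerate}
\end{thm}

\begin{thm}[Radius of Convergence of MP]\label{T:MP}
There is an absolute constant $C$ such that MP converges linearly to $x^*$ whenever $\rho\le R/(\kappa+C)$.
\end{thm}

A guarantee for RPP that holds for every sequence of permutations, like the one in \cite{ZY}, cannot have a larger radius than CP. Allowing a small probability of failure removes this restriction.

\begin{thm}[Radius of Convergence of RPP]\label{T:RPP}
For RPP there is an event $\cG$ of probability at least $1-C\kappa^2\rho^2/R^2$ such that
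\[
\E\big[\mathbf 1_{\cG}\|x^{qm}-x^*\|^2\big]\le\Big(1+\frac{m}{768\,\kappa^2}\Big)^{-q}\rho^2\qquad(q\ge0).
\]
Almost surely on $\cG$, the iterates converge linearly to $x^*$.
\end{thm}

The other two rules are easier to analyze.

\begin{thm}[Radii of Convergence of RP and NGP]\label{T:RP}\
\begin{enumerate}
\item[(a)] If $0<\rho\le R/(15\kappa)$, then for RP there is an event $\cG$ of probability at least $1-2^{-R^2/(32\kappa^2\rho^2)}$ such that $\E[\mathbf 1_{\cG}\|x^k-x^*\|^2]\le e^{-k/(8\kappa^2)}\rho^2$ for all $k$.
\item[(b)] If $\rho\le Rh/10$, then NGP satisfies $\|x^k-x^*\|^2\le(1-0.4h^2)^k\rho^2$ for all $k$.
\end{enumerate}
\end{thm}

The next theorem shows that these radii cannot be improved.

\begin{thm}[Optimality]\label{T:opt}\
\begin{enumerate}
\item[(a)] Let $m$ be even and $0<h\le1/\sqrt2$. There are $m$ circles of radius $R$ through $x^*\in\mathbb{R}^2$, with Hoffman constant $h$ and $\kappa\le3/h$, for which CP has a periodic orbit at the constant distance
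\[
2R\sin\Big(\frac{2\arcsin h}{m+2}\Big)
\]
from $x^*$.
\item[(b)] Let $m$ be even and $\kappa\ge\sqrt2$. There are $m$ circles of radius $R$ through $x^*\in\mathbb{R}^2$, with condition number $\kappa$, for which MP has a fixed point at distance $R/\kappa$ from $x^*$. This system has a second solution at distance $2R/\kappa$.
\item[(c)] For any unit vectors $u_1,\dots,u_m$ and constraint types with $h>0$, some system with these normals that satisfies \eqref{lip} has a second solution at distance $2Rh$ from $x^*$.
\end{enumerate}
\end{thm}

The \emph{radius of convergence} of a deterministic method on a system is the supremum of the radii of the balls around $x^*$ from all of whose points it converges to $x^*$. Let $\delta_{\rm CP}(m,h,R)$ and $\delta_{\rm MP}(m,\kappa,R)$ be the infima of this radius over all systems with the given parameters, in all dimensions. Theorems \ref{T:CP}, \ref{T:MP} and \ref{T:opt} give the following at once.

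\begin{cor}[Exact Constants]
For even $m$, $0<h\le1/\sqrt2$ and $\kappa\ge\sqrt2$,
\[
\frac{Rh}{50m}\le\delta_{\rm CP}\le\frac{4R\arcsin h}{m+2},\qquad
\lim_{h\to0}\frac{(m+2)\,\delta_{\rm CP}}{4Rh}=1,\qquad
\frac{R}{\kappa+C}\le\delta_{\rm MP}\le\frac R\kappa .
\]
The limit is uniform in $m$.
\end{cor}

For odd $m$, repeating one circle shows that the constant for CP lies between $4/(m+2)$ and $4/(m+1)$. For RPP and RP, Theorem \ref{T:opt}(b) shows that the order $R/\kappa$ is optimal, but we do not determine the constants. By part (c), the radius of NGP is optimal within a factor $20$ for every individual Jacobian. Finally, on the systems of part (a), RPP converges with probability $0.99$ from a distance of order $Rh$, while CP can fail from a distance of order $Rh/m$.

\section{Proofs of Convergence}\label{S:proofs}

Replacing $f_i(x)$ by $f_i(x^*+Rx)/(R\|\nabla f_i(x^*)\|)$, we assume that $x^*=0$, $R=1$ and $\nabla f_i(0)=u_i$. The case $\rho=0$ is trivial. On the unit ball,
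\begin{equation}\label{taylor}
|f_i(z)-f_i(y)-\ip{\nabla f_i(y)}{z-y}|\le\tfrac12\|z-y\|^2 .
\end{equation}
Write $\varphi_i=|f_i|$ for an equation and $\varphi_i=(f_i)_+$ for an inequality. Taking $y=0$ gives
\begin{equation}\label{res}
|\varphi_i(z)-a_i(z)|\le\tfrac12\|z\|^2 .
\end{equation}

\subsection{Estimates for Projections}

The gain over earlier bounds comes from keeping the step length $d$ in the curvature terms below. A short step can expand the error only by a correspondingly small amount. Inequalities of this type are standard for sets of positive reach \cite{Fed}.

\begin{lem}[One Projection]\label{L:one}
Let $\|x\|\le r\le1/10$ and $\lambda=1/(1-2r)\le5/4$. Let $y$ be a nearest point to $x$ in $\cS_i$, and put $g=x-y$ and $d=\|g\|$. Then
\begin{align}
2\ip{g}{z-y}&\le\lambda d\,\big(2\varphi_i(z)+\|z-y\|^2\big)\qquad(\|z\|<1),\label{prox}\\
\|y\|^2&\le\|x\|^2-d^2+\lambda d\|y\|^2\le\|x\|^2-d^2+2d\|x\|^2,\label{step}\\
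\|y\|^2&\le\|x\|^2-\tfrac12d^2+2\|x\|^4,\label{step2}\\
d&\ge a_i(x)-\|x\|^2.\label{lower}
\end{align}
If also $\|x'\|\le r$, and $y'$ is a nearest point to $x'$ in $\cS_i$, at distance $d'$, then
\begin{equation}\label{two}
\big(1-\lambda(d+d')\big)\|y-y'\|^2\le\|x-x'\|^2 .
\end{equation}
In particular $y$ is unique.
\end{lem}

\begin{proof}
Since $0\in\cS_i$, we have $d\le\|x\|$, $\|y\|\le2r$ and $\|\nabla f_i(y)\|\ge1/\lambda$. If $d>0$, then $f_i(y)=0$, and the multiplier rule gives $g=\pm d\,\nabla f_i(y)/\|\nabla f_i(y)\|$, with the plus sign for an inequality. Thus \eqref{prox} follows from \eqref{taylor}.

Taking $z=0$ in \eqref{prox} and expanding $\|x\|^2=\|y+g\|^2$ gives the first inequality in \eqref{step}. As $\lambda d\le1/8$, it implies $\|y\|^2\le\frac87\|x\|^2$, and the second inequality follows. We get \eqref{step2} from $2d\|x\|^2\le\frac12d^2+2\|x\|^4$. By \eqref{res}, $a_i(x)\le d+a_i(y)\le d+\frac12\|y\|^2$, which gives \eqref{lower}.

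Finally, put $g'=x'-y'$. Then $\|x-x'\|^2\ge\|y-y'\|^2+2\ip{g-g'}{y-y'}$. Applying \eqref{prox} at $y$ with $z=y'$, and at $y'$ with $z=y$, gives \eqref{two}.
\end{proof}

Put $F(x)=\frac1m\sum_id_i(x)^2$. By \eqref{lower} and Minkowski's inequality, $\sqrt{F(x)}\ge\|x\|/\kappa-\|x\|^2$ for $\|x\|\le1/10$. Hence
\begin{equation}\label{eb}
F(x)\ge\frac{\|x\|^2}{2\kappa^2}\qquad\text{if }\|x\|\le\frac1{10\kappa}.
\end{equation}

\begin{lem}[Many Projections]\label{L:many}
Let $\|x^0\|\le\rho$, $T\ge1$ and $T\rho^2\le1/200$. Apply any $T$ projections, and let $\ell_k=\|x^k-x^{k-1}\|$. Then
\[
\|x^k\|^2\le\frac{\rho^2}{1-k\rho^2}\le1.01\rho^2\quad(k\le T),\qquad\sum_{k=1}^T\ell_k\le2\rho\sqrt T .
\]
\end{lem}

\begin{proof}
By \eqref{step}, one projection takes a squared norm $s\le1/100$ to at most $s+s^2\le s/(1-s)$. The first claim follows by induction. Summing \eqref{step2} gives $\sum\ell_k^2\le2\rho^2+4T(1.01\rho^2)^2\le4\rho^2$. The Cauchy--Schwarz inequality now gives the second claim.
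\end{proof}

\subsection{Proof of Theorem \ref{T:CP}}

Write $g_k=x^{k-1}-x^k$ and $\ell_k=\|g_k\|$.

\medskip\noindent\emph{Proof of part (a).}
We compare the steps of one cycle with those of the linearized cycle $z^0=x^0$, $z^k=P_kz^{k-1}$. Put $g_k'=z^{k-1}-z^k$ and $\ell_k'=\|g_k'\|$, and let
\[
D^2=\sum_{k=1}^m\ell_k^2,\qquad D'^2=\sum_{k=1}^m\ell_k'^2 .
\]
Since $g'_k\perp z^k$, we have $\|z^k\|\le\rho$ and $D'^2=\rho^2-\|z^m\|^2\ge(1-\gamma^2)\rho^2$. For some $i$,
\[
h\rho\le a_i(z^0)\le\|z^0-z^i\|\le\sqrt m\,D'.
\]
This holds for every $z^0$, so $1-\gamma^2\ge h^2/m$.

By the hypothesis on $\rho$, Lemma \ref{L:many} applies with $T=m$, and $\sqrt m\rho^2\le D'/50$. Using $g_k'\perp z^k$ again,
\[
\|x^k-z^k\|^2+\|g_k-g_k'\|^2=\|x^{k-1}-z^{k-1}\|^2+2\ip{g_k}{z^k-x^k}+2\ip{g_k'}{x^k}.
\]
By \eqref{res}, $2\varphi_k(z^k)\le\rho^2$ and $2a_k(x^k)\le1.01\rho^2$. Therefore \eqref{prox} gives $2\ip{g_k}{z^k-x^k}\le7\ell_k\rho^2$, while $2\ip{g_k'}{x^k}\le2\ell_k'a_k(x^k)\le7\ell_k'\rho^2$. Summing over $k$,
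\[
(D-D')^2\le\sum_{k=1}^m\|g_k-g'_k\|^2\le7\sqrt m\rho^2(D+D')\le0.14\,D'(D+D').
\]
This forces $D>D'/2$. Now \eqref{step} gives
\[
\|x^m\|^2\le\rho^2-D^2+2.02\sqrt m\rho^2D\le\rho^2-0.9D^2\le\Big(1-\frac{1-\gamma^2}{5}\Big)\rho^2 .
\]
The argument applies to each cycle in turn, whatever its order. Lemma \ref{L:many} bounds the iterates within the cycles. \hfill$\square$

\medskip
The exact constant requires a different argument, and for $m\ge3$ the cycles of CP have no variational characterization to rely on \cite{BCC}. We use an elementary fact: a closed curve of length $L$ lies in a ball of radius $L/4$. Indeed, if $p$ and $p'$ cut the curve into two arcs of equal length, then every point $y$ on it satisfies $\|y-p\|+\|y-p'\|\le L/2$, so $\|y-(p+p')/2\|\le L/4$. A cycle of CP need not be closed, but we show that the average of many cycles almost is.

\medskip\noindent\emph{Proof of part (b).}
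Fix an integer $K$ with $3K^{-1/4}\le\epsilon/2$, and consider the first $T=Km$ steps. Below, $o(1)$ denotes a quantity that tends to zero with $h$ for this $K$, uniformly in all other data. Put
\[
b=m\rho^2,\qquad D^2=\sum_{k=1}^T\ell_k^2,\qquad L=\sum_{k=1}^T\ell_k\le\sqrt T D .
\]
We have $\rho\le h$ and $b\le4h\rho$, so $T\rho^2=Kb=o(1)$. By Lemma \ref{L:many}, $\|x^k\|^2\le(1+o(1))\rho^2$ for $k\le T$, and Lemma \ref{L:one} applies with $\lambda=1+o(1)$. The first inequality in \eqref{step} gives
\begin{equation}\label{window}
\|x^T\|^2\le\rho^2-D^2+(1+o(1))\sqrt T\rho^2D .
\end{equation}
We claim that, for small $h$,
\begin{equation}\label{claim}
D\ge(1+\epsilon/2)\sqrt T\rho^2 .
\end{equation}

Suppose that \eqref{claim} fails. Then $L\le(1+\epsilon/2)Kb$, and the first cycle has length $L_1\le\sqrt mD\le2\sqrt Kb$. If step $k$ projects onto $\cS_i$, apply \eqref{prox} with $z=x^i$, the point of $\cS_i$ visited in the first cycle:
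\[
\|x^k-x^0\|^2-\|x^{k-1}-x^0\|^2\le2\ip{g_k}{x^0-x^i}+2\ip{g_k}{x^i-x^k}\le2\ell_k(L_1+L^2).
\]
Summing, and using $b=o(1)$, we get
\[
\|x^T-x^0\|^2\le4Kb\,\big(2\sqrt Kb+4K^2b^2\big)\le9K^{3/2}b^2 .
\]
Define $\bar y_i=\frac1K\sum_{q=0}^{K-1}x^{qm+i}$ for $0\le i\le m$. Since $\bar y_m-\bar y_0=(x^T-x^0)/K$, the closed polygon $\bar y_0,\bar y_1,\dots,\bar y_m,\bar y_0$ has length at most
\[
L/K+3K^{-1/4}b\le(1+\epsilon)b .
\]
It therefore lies within distance $(1+\epsilon)b/4$ of some point $z$. As $\|\bar y_0-x^0\|\le L$, we have $\|z\|\ge\rho-3Kb\ge(1-12Kh)\rho$. Each $\bar y_i$ with $i\ge1$ is an average of points of $\cS_i$. By \eqref{res} and the convexity of $a_i$, we thus have $a_i(\bar y_i)\le(1+\epsilon)\rho^2/2$ for small $h$. The definition of $h$ now gives
\[
(1-12Kh)\,h\rho\le\max_ia_i(z)\le(1+\epsilon)\Big(\frac m4+\frac12\Big)\rho^2\le(1-\epsilon^2)\,h\rho .
\]
This is false when $12Kh<\epsilon^2$, which proves \eqref{claim}.

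For small $h$, \eqref{window} and \eqref{claim} give $\|x^T\|^2\le\rho^2-\frac\epsilon4T\rho^4$. The argument can be repeated from $x^T$, $x^{2T}$, and so on, with the same threshold on $h$. Hence $x^{qT}\to0$, and part (a) eventually applies. \hfill$\square$

\subsection{Proof of Theorem \ref{T:MP}}

The exact constant for MP comes from a one-dimensional inequality.

\begin{lem}\label{L:scalar}
Let $\psi:[0,1]\to\mathbb{R}$ have a $b$-Lipschitz derivative, where $b>0$, and let $\psi(0)=0$. Then
\[
4\psi(1)\psi'(1)\ge\psi'(0)^2-b^2 .
\]
\end{lem}

\begin{proof}
Changing the sign of $\psi$ if necessary, assume $s=\psi'(1)\ge0$. Write $\psi'(0)=s+t$, where $|t|\le b$. Integrating $\psi'(\tau)\ge\max\{s+t-b\tau,\ s-b(1-\tau)\}$ gives $\psi(1)\ge s+t/2-(b^2-t^2)/(4b)$. Hence
\[
4\psi(1)s-(s+t)^2+b^2\ge3s^2+(b^2-t^2)(1-s/b).
\]
The right side is nonnegative if $s\le b$. If $s>b$, it is at least $3s^2-b(s-b)>0$.
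\end{proof}

\noindent\emph{Proof of Theorem \ref{T:MP}.}
Let $\|x\|=t\le1/10$, $y_i=\Pi_i(x)$ and $g_i=x-y_i$. We first show that, for an absolute constant $C_0\ge5$,
\begin{equation}\label{radial}
4\ip{g_i}{x}\ge(1-C_0t)\,a_i(x)^2-(1+C_0t)\,t^4 .
\end{equation}
If $x\in\cS_i$, this follows from $g_i=0$ and $a_i(x)\le t^2/2$.

Otherwise put $\psi(\tau)=f_i(\tau x)$, whose derivative is $t^2$-Lipschitz, and let $A=a_i(x)+2t^2$. We have $a_i(x)\le|\psi'(0)|\le a_i(x)+t^2/2$. For an inequality, the upper bound uses $f_i(x)>0$ and \eqref{taylor}. It follows that $|\psi(1)|\le A$ and $|\psi'(1)|\le A$.

Write $\nabla f_i(y_i)=Nw$ with $N>0$ and $\|w\|=1$, and write $g_i=\sigma w$. Then $|N-1|\le2t$ and $|\sigma|\le t$. By \eqref{taylor} and \eqref{lip},
\[
|\psi(1)-N\sigma|\le\sigma^2/2,\qquad|\psi'(1)-N\ip wx|\le|\sigma|t .
\]
The first bound gives $|\sigma|\le\frac43A$. Hence $\sigma=\psi(1)+O(tA)$ and $\ip wx=\psi'(1)+O(tA)$, so
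\[
\ip{g_i}{x}=\psi(1)\psi'(1)+O(tA^2).
\]
Since $A^2\le5(a_i(x)^2+t^4)$, Lemma \ref{L:scalar} proves \eqref{radial}.

Let $r=1/(\kappa+2C_0)$ and $\bar g=\frac1m\sum_ig_i$. For $\|x\|\le r$, averaging \eqref{radial} gives
\[
\ip{\bar g}{x}\ge\theta\|x\|^2,\qquad\text{where}\quad4\theta=\frac{1-C_0r}{\kappa^2}-(1+C_0r)r^2 .
\]
Here $\theta>0$, because $(\kappa+C_0)(\kappa+2C_0)^2>\kappa^2(\kappa+3C_0)$.

Define $W(x)=\|x\|^2+F(x)$, so that $\|x\|^2\le W(x)\le2\|x\|^2$. The next iterate $x^+=\frac1m\sum_iy_i$ satisfies
\[
W(x^+)\le\|x^+\|^2+\frac1m\sum_i\|y_i-x^+\|^2=\frac1m\sum_i\|y_i\|^2=W(x)-2\ip{\bar g}{x}.
\]
Thus $W(x^+)\le(1-\theta)W(x)$ whenever $\|x\|\le r$. By \eqref{step}, the same display also gives $W(x^+)\le\|x\|^2+\|x\|^4$. If $\rho\le1/(\kappa+2C_0+1)$, then
\[
W(x^1)\le\rho^2+\rho^4\le\rho^2/(1-\rho)^2\le r^2 .
\]
By induction, $\|x^k\|^2\le W(x^k)\le(1-\theta)^{k-1}r^2$ for all $k\ge1$. \hfill$\square$

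\subsection{Proof of Theorem \ref{T:RPP}}

By \eqref{two}, two runs stay close as long as the lengths of their paths are bounded by a small constant. When $\rho$ is of order $1/\kappa$, Lemma \ref{L:many} guarantees this for only about $\kappa^2$ steps, and a cycle may be far longer. We therefore introduce an auxiliary process whose paths are short by construction. We then show that it is unlikely ever to differ from RPP.

\medskip\noindent\emph{Step 1: the auxiliary process.}
Let $\eta=1/200$ and $B=\lceil\kappa^2\rceil\le2\kappa^2$. Put $t_0=0$ and $t_j=2^{j-1}B$ for $j\ge1$, and let $J$ be the largest index with $t_J<m$. For $0\le j\le J$ define
\[
w_j=2^{-j/4}+2^{-(J-j)/4},\qquad r_j=\frac{\eta\,w_j}{\sqrt{2^jB}} .
\]
Note that $w_j\le2$ and $\sum_jw_j\le13$.

The auxiliary process uses the same starting point and permutations as RPP. In each cycle, after $t_j$ steps, it is \emph{clipped}, that is, projected onto the ball of radius $r_j$ around $0$. At most $2^jB$ steps follow before the next clipping. By Lemma \ref{L:many}, for every permutation, all points $z$ after the first clipping satisfy
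\begin{equation}\label{small}
\|z\|^2\le5\eta^2/\kappa^2,
\end{equation}
and the $m$ projection steps of a cycle have total length at most $2\eta\sum_jw_j\le26\eta$.

Suppose that two runs use the same indices during part of a cycle. Clipping is nonexpansive, so by \eqref{two} their squared distance grows during that part by a factor of at most
\begin{equation}\label{stable}
\big(1-\tfrac54\cdot52\eta\big)^{-1}\le2 .
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound on the steps.}
Consider one cycle, with permutation $\pi$, and condition on the past. Let $\tilde z^k$ be the point after $k$ steps of the cycle. Let $z^k$ be that point after clipping if $k\in\{t_0,\dots,t_J\}$, and let $z^k=\tilde z^k$ otherwise. Put
\[
e_k=\E\|z^k\|^2\le\tilde e_k=\E\|\tilde z^k\|^2,\qquad b_k=\E\,d_{\pi(k+1)}(z^k)^2,\qquad S_k=\sum_{l<k}b_l .
\]
Fix $k<m$. For $j>k$, symmetry gives $\E\,d_{\pi(j)}(z^k)^2=b_k$.

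For $j\le k$, exchange the entries of $\pi$ in positions $j$ and $k+1$, as in \cite{Liu,CZ}. The resulting permutation $\pi'$ is again uniform, and its run $z'$ agrees with $z$ up to time $j-1$. By \eqref{stable},
\[
\E\|z^k-z'^k\|^2\le2\,\E\big(d_{\pi(j)}(z^{j-1})+d_{\pi'(j)}(z'^{j-1})\big)^2\le8b_{j-1}.
\]
Since $d_{\pi(j)}(z^k)\le d_{\pi'(k+1)}(z'^k)+\|z^k-z'^k\|$, it follows that $\E\,d_{\pi(j)}(z^k)^2\le2b_k+16b_{j-1}$. Averaging over all $j$ gives $\E F(z^k)\le2b_k+16S_k/m$. By \eqref{eb} and \eqref{small},
\begin{equation}\label{swap}
\frac{e_k}{4\kappa^2}\le b_k+\frac{8S_k}{m}.
\end{equation}

\medskip\noindent\emph{Step 3: decay within a cycle.}
By \eqref{step2} and \eqref{small},
\begin{equation}\label{desc}
\tilde e_{k+1}\le e_k-\tfrac12b_k+10\eta^2e_k/\kappa^2 .
\end{equation}
Summing \eqref{swap} gives $\sum_{l<k}e_l/\kappa^2\le36S_k$. Summing \eqref{desc} then gives $e_k\le e_0-(\frac12-360\eta^2)S_k$, so $S_k\le4(e_0-e_k)$. Substituting this in \eqref{swap},
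\[
\frac{b_k}2\ge\frac{b_k}{64}\ge\frac{e_k}{256\kappa^2}-\frac{e_0-e_k}{2m}.
\]
Put $\nu=m/(256\kappa^2)$. Since $10\eta^2\le1/512$, \eqref{desc} becomes
\[
\tilde e_{k+1}\le\Big(1-\frac{1+\nu}{2m}\Big)e_k+\frac{e_0}{2m}.
\]
The coefficient of $e_k$ is positive, so by induction
\begin{equation}\label{decay}
\tilde e_k\le\frac{1+\nu\exp\big(-(1+\nu)k/(2m)\big)}{1+\nu}\,e_0\qquad(1\le k\le m).
\end{equation}
Because $(1+\nu/3)\exp(-(1+\nu)/2)\le2/3$, the case $k=m$ yields
\begin{equation}\label{cycle}
\tilde e_m\le\frac{e_0}{1+\nu/3}.
\end{equation}

\medskip\noindent\emph{Step 4: clipping is unlikely.}
Let $X_q$ be the squared norm of the auxiliary process after $q$ cycles, before clipping, so that $X_0=\rho^2$. By \eqref{cycle}, $(X_q)$ is a nonnegative supermartingale and
\begin{equation}\label{Xq}
\E X_q\le(1+\nu/3)^{-q}\rho^2 .
\end{equation}
By the maximal inequality, the probability that a clipping with $j=0$ ever moves the point is at most $\rho^2/r_0^2\le B\rho^2/\eta^2$.

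Now let $1\le j\le J$. Since $t_j\ge2^{j-1}\kappa^2$ and $m>2^{J-1}\kappa^2$, \eqref{decay} gives
\[
\tilde e_{t_j}\le\big(512\cdot2^{-J}+\exp(-2^{j-10})\big)e_0 .
\]
By Markov's inequality, the conditional probability that the $j$th clipping of a given cycle moves the point is at most
\[
\frac{\tilde e_{t_j}}{r_j^2}\le\frac{Be_0}{\eta^2}\Big(512\cdot2^{-(J-j)/2}+2^{3j/2}\exp(-2^{j-10})\Big).
\]
The sum of these bounds over $j$ is at most $C\kappa^2e_0$. Clippings with $j\ge1$ occur only if $m>\kappa^2$, and then \eqref{Xq} gives $\sum_q\E X_q\le769\rho^2$.

Let $\cG$ be the event that no clipping ever moves the point. We have shown that its probability is at least $1-C\kappa^2\rho^2$. On $\cG$ the auxiliary process equals RPP, so \eqref{Xq} is the stated estimate. By Markov's inequality and the Borel--Cantelli lemma, $X_q$ decays geometrically almost surely. Once $mX_q\le1/200$, Lemma \ref{L:many} bounds the iterates within the cycles. \hfill$\square$

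\subsection{Proof of Theorem \ref{T:RP}}

\emph{Proof of part (a).}
Let $0<\|x\|^2\le2\rho^2$, let $i$ be uniform, and put $\xi=d_i(x)^2/\|x\|^2\in[0,1]$. By \eqref{eb}, $\E\xi\ge1/(2\kappa^2)$. By \eqref{step2},
\[
\|\Pi_i(x)\|^2\le(1-\xi/2+4\rho^2)\|x\|^2\le e^{8\rho^2}(1-\xi/2)\|x\|^2 .
\]
For $p\ge1$ we have $(1-\xi/2)^p\le1-\xi/2$, and so
\[
\E\|\Pi_i(x)\|^{2p}\le\exp\Big(8p\rho^2-\frac1{4\kappa^2}\Big)\|x\|^{2p}.
\]
Stop the iteration when $\|x^k\|^2$ first exceeds $2\rho^2$, and let $\cG$ be the event that this never happens. For $p=1/(32\kappa^2\rho^2)\ge1$, the stopped sequence $\|x^k\|^{2p}$ is a supermartingale. Hence $\cG$ fails with probability at most $2^{-p}$. The case $p=1$ gives the rate, because $8\rho^2\le1/(8\kappa^2)$. \hfill$\square$

\medskip\noindent\emph{Proof of part (b).}
Let $\|x\|=t\le h/10$. By \eqref{res}, the selected index satisfies $\varphi_i(x)\ge ht-t^2/2$, and hence $a_i(x)\ge ht-t^2$. By \eqref{lower}, the step has length $d\ge ht-2t^2\ge0.8ht$. By \eqref{step}, the squared norm decreases by at least $d(d-2t^2)\ge0.48h^2t^2$. \hfill$\square$

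\section{Results for Circle Equations}\label{S:circle}

This section proves Theorem \ref{T:opt}. We again take $x^*=0$ and $R=1$.

\subsection{A Periodic Orbit of CP}

A fine fan of lines, visited in order, is known to make the Kaczmarz method slow \cite{OZ}. We bend the lines into circles, so that curvature exactly cancels the progress of each step.

Identify $\mathbb{R}^2$ with $\mathbb{C}$. Let $0<\theta<\pi/3$, $\rho=2\sin(\theta/2)$ and $|\omega|=1$. The unit circle with center $c=-\ii e^{\ii\theta/2}\omega$ passes through $0$. Since $\rho\omega=c(1-e^{-\ii\theta})$,
\[
\rho\omega-c=-ce^{-\ii\theta},\qquad\rho\omega e^{-\ii\theta}-c=-(2\cos\theta-1)\,ce^{-\ii\theta}.
\]
As $2\cos\theta>1$, the projection onto this circle maps $\rho\omega e^{-\ii\theta}$ to $\rho\omega$. By reflection, the projection onto the unit circle with center $\ii e^{-\ii\theta/2}\omega$ maps $\rho\omega e^{\ii\theta}$ to $\rho\omega$.

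Let $m=2N$, $\beta=\arcsin h\le\pi/4$ and $\theta=2\beta/(N+1)$. Take the unit circles with centers
\[
c_j=-\ii e^{\ii(j+1/2)\theta},\qquad c_{N+j}=\ii e^{\ii(N-j-1/2)\theta}\qquad(j=1,\dots,N).
\]
From $x^0=\rho$, CP moves along the circle $|x|=\rho$ to $\rho e^{\ii N\theta}$ in $N$ steps, and returns to $x^0$ in $N$ more. This is a periodic orbit at distance $\rho=2\sin(2\beta/(m+2))$ from $0$.

It remains to compute the constants in \eqref{hk}. For $v=e^{\ii(N\theta/2+\phi)}$, the numbers $a_i(v)$ are
\[
|\sin(\phi\pm\alpha_j)|,\qquad\alpha_j=\Big(j+\frac{1-N}{2}\Big)\theta\qquad(j=1,\dots,N),
\]
and $|\alpha_j|\le\alpha_N=\beta$. Their maximum is $\sin\beta$ at $\phi=0$. For every $\phi$, it is at least
\[
\max_\pm|\sin(\phi\pm\beta)|=|\sin\phi|\cos\beta+|\cos\phi|\sin\beta\ge\sin\beta .
\]
So the Hoffman constant is $h$. Since $|\alpha_j|\le\pi/4$, the mean square of the $a_i(v)$ is also smallest at $\phi=0$. Therefore
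\[
\frac1{\kappa^2}=\frac1N\sum_{j=1}^N\sin^2\alpha_j\ge\frac49\cdot\frac{N^2+11}{12}\,\theta^2\ge\frac49\cdot\frac{(N+1)^2}{16}\,\theta^2=\frac{\beta^2}9\ge\frac{h^2}{9}.
\]
This proves part (a).

\subsection{Fixed Points and Second Solutions}

For part (b), take $m/2$ copies of each of the two unit circles with centers $c_\pm=(\kappa^{-1},\pm\sqrt{1-\kappa^{-2}})$. Then $\frac1m\sum_iu_iu_i^\top=\operatorname{diag}(\kappa^{-2},1-\kappa^{-2})$, so the condition number is $\kappa$. The projections of $(\kappa^{-1},0)$ are $c_\pm\mp(0,1)$, and their mean is $(\kappa^{-1},0)$. The point $(2\kappa^{-1},0)$ lies on both circles.

For part (c), let $v$ be a unit vector that attains $h$ in \eqref{hk}. Put $s_i=\ip{u_i}{v}$ for an equation and $s_i=\ip{u_i}{v}_+$ for an inequality, and define
\[
f_i(x)=\ip{u_i}{x}-\frac{s_i}{2h}\|x\|^2 .
\]
Since $|s_i|\le h$, condition \eqref{lip} holds with $R=1$. Moreover $f_i(2hv)=2h(\ip{u_i}{v}-s_i)$, which is zero for an equation and nonpositive for an inequality. Hence $2hv$ is a second solution. \hfill$\square$

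\end{document}
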